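# Appointment Scheduling on a Fixed Number of Parallel Processors: An Approximation Scheme for Correlated Discrete Durations

Claude

*Autonomous unpublished manuscript*

We consider the problem of setting appointment dates for a given sequence of jobs that are served first come, first served by $c$ identical processors, so as to minimize expected idle, waiting and overtime costs. For $c\ge2$ the objective is not convex. We give a polynomial time approximation scheme for every fixed $c$. It requires that no job's idle or waiting cost rate is below a fixed fraction of the largest idle rate, and that the overtime rate is at most a fixed multiple of it. The integer durations may have any joint distribution with finite means. The scheme is deterministic when the distribution is a list of scenarios. It is randomized, and also polynomial in the ratio of waiting to idle rates, when the distribution is accessed by sampling. Unless P = NP, there is no fully polynomial scheme for two processors, no scheme for two processors with unrestricted rates, and no constant-factor approximation when $c$ is part of the input.

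*Key words:* appointment scheduling; parallel processors; approximation scheme; computational complexity

*MSC2000 subject classification:* Primary: 90B36; secondary: 90C15, 68W25

---

**1. Introduction and motivation.** Appointment systems often feed a pool of resources. A patient is given a time and then takes the first scanner, infusion chair or operating room that becomes free. The dates are fixed before the durations are known. Early dates make jobs wait, and late dates leave the resources idle.

Begen and Queyranne [2] solved this problem for one processor. Under a monotonicity condition on the cost rates, they showed that the expected cost is L-convex for every joint distribution of integer durations, and can therefore be minimized efficiently. Their aim was a method that transfers from one appointment system to another. Their analysis rests on the fact that a completion date is a *maximum* of linear functions of the appointment dates. In a pool, a job also waits for the *minimum* of several completion dates, and convexity is lost. To our knowledge, no approximation guarantee was known for pooled processors with general durations.

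We show that near-optimal schedules can nevertheless be found in polynomial time. Let $n$ be the number of jobs and $c$ the number of processors. A parameter $\kappa\ge1$, defined in §3, limits how small a job's cost rates can be relative to the largest idle rate. It also bounds the overtime rate. Waiting rates may be arbitrarily large.

- **Approximation scheme (Theorem 7.1).** For fixed $c$, $\kappa$ and $\varepsilon$, and any list of scenarios, an integer schedule of cost at most $1+\varepsilon$ times the optimum can be found in polynomial time. The monotonicity condition of [2] is not needed.
- **Sampled durations (Theorem 8.1).** The same guarantee holds with probability $3/4$ for any distribution with finite means from which we can sample. The number of samples is polynomial in $n$ and the cost ratios, and does not depend on the distribution.
- **A simple rule (Theorem 5.1).** For every $c$, balancing expected idle and waiting cost one job at a time gives a $4c\kappa^2$-approximation.
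- **Hardness (Theorems 9.1–9.3).** Unless P = NP, the scheme cannot be made fully polynomial, and neither the bound on $\kappa$ nor the bound on $c$ can be dropped.

The main difficulty is that the optimal cost can be tiny compared with the durations, so dates cannot be rounded to a coarse grid. Moreover, the state of the system is a probability distribution, and a rare long job can link appointments that are far apart.

Our approach has three steps. First, if a little slack is added to an optimal schedule, then an old appointment needs to be remembered only with a precision proportional to the cost incurred since it. Second, this memory can be written in $O(\log n)$ bits, except at a set of jobs that carries a small share of the cost. Third, the balancing rule handles the exceptional jobs. The algorithm is then a shortest path computation. Its exponent is large, so the result concerns what is possible in polynomial time and is not a practical method.

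The paper is organized as follows. We review earlier work in §2 and define the model in §3. Section 4 gives basic properties and §5 analyzes the balancing rule. Section 6 constructs the short descriptions, and §7 turns them into an algorithm. Section 8 treats sampling, §9 proves the hardness results, and §10 concludes.

**2. Related literature.** Cayirli and Veral [3] survey outpatient scheduling. For one processor and a given sequence, Denton and Gupta [7] use stochastic linear programming, and Begen and Queyranne [2] use discrete convexity. Begen et al. [1] bound the number of samples needed when the distribution is unknown. Ge et al. [9] extend the discrete theory to piecewise linear costs. Approximation guarantees are known for sequencing on one processor (de Kemp et al. [6]) and for robust single-processor models (Mittal et al. [17], Schulz and Udwani [20]).

For several processors, Zacharias and Pinedo [22] analyze a slot model with no-shows and deterministic service times. Soltani et al. [21] develop heuristics for random service times. Kuiper and Lee [14], whose model is closest to ours, optimize schedules numerically using phase-type approximations. Huang et al. [11] study many-server asymptotics.

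We borrow several ideas. The state recursion is that of Kiefer and Wolfowitz [13], and the rounding in §4 is the threshold rounding behind the Lovász extension [16]. Setting appointments one at a time was studied by Kemper et al. [12]. Our rule sets an expectile (Newey and Powell [18]), in the spirit of the cost-balancing inventory policies of Levi et al. [15]. Keeping older information at coarser resolution is the idea behind the exponential histograms of Datar et al. [5]. The sampling argument follows the pattern of Charikar et al. [4].

**3. Assumptions and notation.** There are $n\ge2$ jobs in a given order and $c\le n$ identical processors, all free at date 0. The durations form a random vector $\mathbf p\in\mathbb Z_+^n$ with finite means. A *scenario list* gives the possible values of $\mathbf p$ and their rational probabilities. A *schedule* is a vector $\mathbf A$ with $0\le A_1\le\dots\le A_n$. We put $A_0=0$.

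Let $V^k\in\mathbb R^c$ list, in nondecreasing order, the dates at which the processors finish their share of jobs $1,\dots,k-1$. Thus $V^1=0$. For job $k$ define
$$R_k=V^k_1,\qquad C_k=\max\{A_k,R_k\}+p_k,\qquad W_k=(R_k-A_k)^+,\qquad I_k=(A_k-R_k)^+ .$$
These are the date at which a processor becomes available, the completion date, the waiting time, and the idle time just before the job. The vector $V^{k+1}$ is obtained by replacing $V^k_1$ with $C_k$ and sorting. Since $C_k\ge R_k$, the vector $V^{k}$ consists of the $c$ largest among $c$ zeros and $C_1,\dots,C_{k-1}$. We apply these definitions to all real vectors $\mathbf A$, not only to schedules. The quantities of job $k$ depend only on $A_1,\dots,A_k$.

Job $k$ has an idle rate $u_k\ge0$ and a waiting rate $o_k\ge0$. We also allow a *closing cost*
$$\Phi(V)=\sum_{i=1}^c\Big(u'(D-V_i)^++o'(V_i-D)^++v'(V_c-V_i)\Big),$$
where $D$ is an integer due date and $u',o',v'\ge0$. Its terms charge for finishing before $D$, for overtime, and for remaining open until the last job ends. The objective is $F(\mathbf A)=\mathbb E\,F(\mathbf A\mid\mathbf p)$, where
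$$F(\mathbf A\mid\mathbf p)=\sum_{k=1}^n(u_kI_k+o_kW_k)+\Phi(V^{n+1}).$$
Let OPT be the infimum of $F$ over schedules. We write $w_k(\mathbf A)=\mathbb EW_k$ and $\iota_k(\mathbf A)=\mathbb EI_k$. For $c=1$ and $\Phi=0$ this is the model of [2], with their dummy job counted among the $n$ jobs and the rates reindexed.

**Definition 3.1.** For $\kappa\ge1$, the rates are *$\kappa$-bounded* if there is $U>0$ such that
$$U/\kappa\le u_k\le U,\quad o_k\ge U/\kappa\quad(1\le k\le n),\qquad u'+v'\le U,\qquad o'\le\kappa U .$$

Except in Theorem 4.1 and §9, we assume that the rates are $\kappa$-bounded, and we scale them so that $U=1$. All numerical inputs are rational.

**Remark 3.1.** Let $c=2$, $n=3$, $\Phi=0$, $p_1=11$, $p_2=10$ and $\mathbf A=(0,x,3)$ with $0\le x\le2$. Then $F=u_2x+o_3(7+\min\{x,1\})$. So $F$ is not convex, even for deterministic durations.

**4. Basic properties.** Vector inequalities are componentwise, and adding a scalar to a vector adds it to every component.

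**Lemma 4.1 (Comparison).** *Let $t\ge0$. If $A_j\le A'_j+t$ for all $j<k$, then $V^k(\mathbf A)\le V^k(\mathbf A')+t$ in every scenario.*

*Proof.* This holds for $k=1$. Taking a maximum, adding $p_j$ and sorting are monotone operations that commute with a common translation. Induction completes the proof. □

The cost of an individual job is not monotone in the earlier dates. We correct this by charging all idle time at rate 1 at the end, and refunding the excess job by job. Define
$$g_k(\mathbf A)=o_kw_k(\mathbf A)-(1-u_k)\iota_k(\mathbf A),\qquad G(\mathbf A)=\mathbb E\,\Phi(V^{n+1})+\sum_k\iota_k(\mathbf A).$$
Then $F=\sum_kg_k+G$.

**Lemma 4.2 (Monotone Costs).** *Let $t\ge0$.*

(i) *If $A_j\le A'_j+t$ for all $j<k$ and $A_k\ge A'_k+t$, then $g_k(\mathbf A)\le g_k(\mathbf A')$.*

(ii) *If $\mathbf A\le\mathbf A'+t$, then $G(\mathbf A)\le G(\mathbf A')+2\kappa ct$.*

*Proof.* The term $g_k$ is the expectation of a nondecreasing function of $R_k-A_k$, so Lemma 4.1 gives (i).

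Job $k$ increases the sum of the entries of the state by $I_k+p_k$. Hence
$$\sum_kI_k=\sum_iV^{n+1}_i-\sum_kp_k. \tag{1}$$
Therefore $G=\mathbb E\,\Psi(V^{n+1})-\mathbb E\sum_kp_k$, where
$$\Psi(V)=\Phi(V)+\sum_iV_i=\sum_i\Big(u'\max\{D,V_i\}+o'(V_i-D)^++v'V_c+(1-u'-v')V_i\Big).$$
This function is nondecreasing, and $\Psi(V+t)\le\Psi(V)+c(1+\kappa)t$. Lemma 4.1 gives (ii). □

By Lemma 4.1, $F$ is continuous. By (1), $F(\mathbf A)\ge(A_n-\mathbb E\sum_kp_k)/\kappa$ for every schedule. So an optimal schedule exists, and we fix one, $\mathbf A^*$.

The integrality theorem of [2] survives the loss of convexity.

**Theorem 4.1 (Integrality).** *For arbitrary nonnegative rates and every schedule $\mathbf A$, one of the at most $n+1$ integer schedules $\lfloor\mathbf A+\xi\rfloor$, $0\le\xi<1$, costs at most $F(\mathbf A)$.*

*Proof.* The map $x\mapsto\lfloor x+\xi\rfloor$ is nondecreasing, fixes the integers, and commutes with adding an integer. By induction, $V^k(\lfloor\mathbf A+\xi\rfloor)=\lfloor V^k(\mathbf A)+\xi\rfloor$. For $\xi$ uniform on $[0,1)$, the mean of $(\lfloor x+\xi\rfloor-\lfloor y+\xi\rfloor)^+$ is $(x-y)^+$. Every cost term has this form, so the mean of $F(\lfloor\mathbf A+\xi\rfloor)$ is $F(\mathbf A)$. □

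**5. A balancing rule.** Let $0<\lambda\le1$, and suppose that $A_1,\dots,A_{k-1}$ are given. There is a unique $a$ with
$$\kappa o_k\,\mathbb E(R_k-a)^+=\lambda\,\mathbb E(a-R_k)^+, \tag{2}$$
because the right side minus the left side is continuous, strictly increasing, and unbounded in both directions. The *$\lambda$-balancing step* sets $A_k=\max\{A_{k-1},a\}$.

**Lemma 5.1 (Balancing Step).** *Let $A_k$ be set by the $\lambda$-balancing step.*

(i) *We have $g_k(\mathbf A)\le\lambda u_k\iota_k(\mathbf A)$.*

(ii) *The date $A_k$ is a nondecreasing function of $(A_1,\dots,A_{k-1})$.*

(iii) *If $t\ge0$ and $A_j\le A^*_j+t$ for all $j<k$, then $A_k\le A^*_k+t+\kappa o_kw_k(\mathbf A^*)/\lambda$.*

*Proof.* Since $A_k\ge a$, we have $g_k\le o_kw_k\le(\lambda/\kappa)\iota_k\le\lambda u_k\iota_k$. This is (i). Part (ii) follows from Lemma 4.1, since a larger $R_k$ gives a larger root of (2).

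For (iii), put $\mu=\lambda/(\kappa o_k)\le1$ and $w=w_k(\mathbf A^*)$. The number $a$ is the root of the increasing function
$$f(x)=\mu\,\mathbb E(x-R_k)-(1-\mu)\,\mathbb E(R_k-x)^+ .$$
Take $x=A_k^*+t+w/\mu$. Lemma 4.1 gives $R_k\le R_k(\mathbf A^*)+t$. Hence $\mathbb E(x-R_k)\ge w/\mu-w$ and $\mathbb E(R_k-x)^+\le w$. So $f(x)\ge0$, and $a\le x$. Also $A_{k-1}\le A^*_{k-1}+t\le x$. □

For a scenario list, any sequence of at most $n$ balancing steps takes polynomial time. Indeed, each value of $R_k$ is an integer or an earlier date plus an integer. Solving (2) therefore multiplies the common denominator of the dates by an integer whose length is polynomial in the input size.

**Theorem 5.1 (Balancing Rule).** *For every $c$ and all $\kappa$-bounded rates, the schedule $\mathbf A^0$ built by $n$ successive $1$-balancing steps satisfies $F(\mathbf A^0)\le4c\kappa^2\,\mathrm{OPT}$.*

*Proof.* Let $P=\sum_ko_kw_k(\mathbf A^*)$. By Lemma 5.1(iii) and induction, $\mathbf A^0\le\mathbf A^*+\kappa P$. By Lemma 5.1(i), $\sum_kg_k(\mathbf A^0)\le G(\mathbf A^0)$. Since $u_k\ge1/\kappa$, we also have $G(\mathbf A^*)\le\kappa(\mathrm{OPT}-P)$. Lemma 4.2(ii) now gives
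$$F(\mathbf A^0)\le2G(\mathbf A^0)\le2\kappa(\mathrm{OPT}-P)+4c\kappa^2P\le4c\kappa^2\,\mathrm{OPT}.\qquad\square$$

**6. Short descriptions of an optimal schedule.** In this section and the next, the distribution is a scenario list and $0<\varepsilon\le1$. We assume $\mathrm{OPT}>0$, since otherwise $\mathbf A^0$ is optimal. Set
$$\lambda=\frac\varepsilon4,\qquad\gamma=\frac{\varepsilon}{48c\kappa^2},\qquad\theta=\frac\gamma{18},\qquad K=\Big\lceil\frac{180c\kappa^2}{\varepsilon\lambda^2\theta}\Big\rceil,\qquad\ell=\lceil\log_2n\rceil .$$
The *unit* at scale $e=0,1,2,\dots$ is
$$\eta_e=2^e\,\frac{\theta F(\mathbf A^0)}{4c\kappa^2n}.$$
We write $\lfloor x\rfloor_e$ for $x$ rounded down to a multiple of $\eta_e$.

Let $\mathcal T$ be the binary tree of intervals obtained by repeatedly halving $\{1,\dots,n\}$, as evenly as possible, down to singletons. Each job lies in at most $\ell$ nonsingleton members of $\mathcal T$. We write $J^+$ for the last job of an interval $J$.

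We first define the objects that the algorithm enumerates. They describe dates relative to the operation of the processors in one *reference scenario* $\mathbf q$. For a sorted $X\in\mathbb R^c$, let $T_j(X)$ be obtained by adding $q_j$ to $X_1$ and sorting. The map $T_j$ is monotone and commutes with translation.

**Definition 6.1.** A *sketch* for job $k$ consists of:

- a partition of $\{1,\dots,k\}$ into members $B_1,\dots,B_r$ of $\mathcal T$, listed from left to right;
- integer scales $e_1\ge\dots\ge e_r\ge0$;
- vectors $z_1,\dots,z_r\in\mathbb Z^{c+1}$.

It is *decoded* using $c+1$ registers $(X,h)\in\mathbb R^c\times\mathbb R$, initially zero. For $i=1,\dots,r$, first replace $(X,h)$ by $\lfloor(X,h)\rfloor_{e_i}+\eta_{e_i}z_i$ and sort $X$. Then, for each $j\in B_i$ in turn, output $Y_j=X_1+h$ and replace $X$ by $T_j(X)$. The result is a vector $\mathbf Y\in\mathbb R^k$.

The *size* of the sketch is
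$$\nu+e_1+\sum_{i=1}^r\sum_{s=1}^{c+1}\log_2(2+|z_{i,s}|),$$
where $\nu$ is the number of members of $\mathcal T$ that strictly contain some $B_i$.

**Lemma 6.1 (Counting).** *For $L\ge1$, there are $2^{O(L)}$ sketches for job $k$ of size at most $L$. They can be listed and decoded in time $2^{O(L)}$ times a polynomial in the input size.*

*Proof.* The $\nu$ strict ancestors form a rooted subtree, which takes $O(\nu+1)$ bits in preorder. Together with $k$, it determines the partition. The scales take $O(e_1+r)$ bits when their differences are written in unary. An integer $z$ takes $O(\log(2+|z|))$ bits in a self-delimiting code. Since $r$ is at most the size, the whole sketch takes $O(L)$ bits. □

The rest of this section is analysis only; the algorithm does not know the quantities defined below. Choose the reference scenario so that $F(\mathbf A^*\mid\mathbf q)\le\mathrm{OPT}$. Until the end of the section, $V^j$, $R_j$ and $I_j$ refer to schedule $\mathbf A^*$ in scenario $\mathbf q$. Give job $j$ the *mass*
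$$m_j=|A_j^*-R_j|+\iota_j(\mathbf A^*)+\kappa o_jw_j(\mathbf A^*)+\mathrm{OPT}/n .$$
We write $m(S)$ for the mass of a set of jobs, and use $m[a,b]$, $m[a,b)$ and $m(a,b]$ for intervals. Empty intervals have mass zero. Let $M=m[1,n]$. By $\kappa$-boundedness and Theorem 5.1,
$$M\le3\kappa\,\mathrm{OPT},\qquad m_j\ge\eta_0/\theta,\qquad M/\eta_0\le12c\kappa^3n/\theta. \tag{3}$$

Call a nonsingleton $J\in\mathcal T$ *relevant to job $k$* if $\min J\le k$ and
$$m(J^+,k]\le\frac{4\,m(J)}{\lambda\theta}.$$
Let $N(k)$ be the number of intervals relevant to $k$. Job $k$ is *good* if $N(k)\le K\ell$, and *bad* otherwise. Let $M_{\rm bad}$ be the total mass of the bad jobs.

**Lemma 6.2 (Bad Jobs).** *We have $M_{\rm bad}\le5M/(\lambda\theta K)$.*

*Proof.* Fix $J$. The jobs to which $J$ is relevant are those in $J$ and those in an interval after $J$ of mass at most $4m(J)/(\lambda\theta)$. Their total mass is at most $5m(J)/(\lambda\theta)$. Summing over $J$ gives
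$$\sum_km_kN(k)\le\frac{5\ell M}{\lambda\theta}.$$
The left side is at least $K\ell M_{\rm bad}$. □

We now add slack to $\mathbf A^*$, a little at every job and more at the bad jobs. Put $\delta_0=0$ and
$$\delta_j=\gamma\,m[1,j]+\frac1\lambda\sum_{i\le j,\ i\text{ bad}}m_i,\qquad\hat A_j=A^*_j+\delta_j,\qquad d_j=\hat A_j-R_j .$$
Since $\delta_j-\delta_{j-1}\le2m_j/\lambda$ and $|A_j^*-R_j|\le m_j$, we have
$$|d_1|\le3m_1/\lambda,\qquad|d_j-d_i|\le3m[i,j]/\lambda\quad(i<j). \tag{4}$$

Next we approximate $\hat{\mathbf A}$ at each scale. Let $\mathcal P_e$ consist of the maximal members of $\mathcal T$ that are singletons or have mass at most $\lambda\eta_e$. It is a partition of the jobs, and it refines $\mathcal P_{e+1}$. By (3), $\mathcal P_0$ consists of singletons. For a block $B=[a,b]$ of $\mathcal P_e$ and $j\in B$, define
$$X^a=\lfloor V^a\rfloor_e,\qquad h=\lfloor d_a\rfloor_e+15\eta_e,\qquad X^{j+1}=T_j(X^j),\qquad Z^e_j=X^j_1+h. \tag{5}$$
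We have $T_j(V^j)\le V^{j+1}\le T_j(V^j)+I_j$ and $I_j\le m_j$. Induction gives
$$X^j\le V^j\le X^j+\eta_e+m[a,j)\qquad(a\le j\le b+1). \tag{6}$$

**Lemma 6.3 (One Scale).** *For all $j$ and $e$, $9\eta_e\le Z^e_j-\hat A_j\le18\eta_e$. In particular, $Z^e_j\le Z_j^{e+1}$.*

*Proof.* Write
$$Z^e_j-\hat A_j=(X^j_1-R_j)+(h-d_a)+(d_a-d_j).$$
If $j>a$, then $B$ is not a singleton, so $m(B)\le\lambda\eta_e$. Thus, whether or not $j=a$, the first term lies in $[-2\eta_e,0]$ by (6), and the third lies in $[-3\eta_e,3\eta_e]$ by (4). The second lies in $[14\eta_e,15\eta_e]$. □

We combine the scales as seen from job $k$. For $j<k$, let $e(j,k)$ be the largest $e$ such that the block $B\in\mathcal P_e$ containing $j$ satisfies
$$m(B^+,k]\ge\eta_e/\theta. \tag{7}$$
By (3), $e=0$ qualifies. Put $e(k,k)=0$. The *envelope* at job $k$ is the vector
$$Y^k_j=Z_j^{e(j,k)}\qquad(1\le j\le k).$$

**Lemma 6.4 (Envelopes).** *The envelopes satisfy:*

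(i) *$\hat A_j\le Y^k_j\le Y^{k'}_j$ for $j\le k\le k'$;*

(ii) *$Y^k_j\le A_j^*+\delta_k$ for $j<k$;*

(iii) *$Y^k_k\le A_k^*+\delta_k+18\eta_0$.*

*Proof.* The scale $e(j,k)$ is nondecreasing in $k$, so Lemma 6.3 gives (i) and (iii). For $j<k$ and $e=e(j,k)$, inequality (7) gives $18\eta_e\le\gamma\,m(j,k]\le\delta_k-\delta_j$. This proves (ii). □

Define
$$L_0=\log_2\frac{432c\kappa^3n}{\lambda\theta},\qquad L=K\ell+L_0+(c+1)\Big(4L_0+2K\ell\log_2\frac{45}{\lambda\theta}\Big).$$
Then $L=O\big(c^3\kappa^4\varepsilon^{-4}\log(2c\kappa/\varepsilon)\cdot\log n\big)$.

**Proposition 6.1 (Short Description).** *If job $k$ is good, then $\mathbf Y^k$ is decoded from a sketch of size at most $L$.*

*Proof.* Assign to each $j\le k$ its block in $\mathcal P_{e(j,k)}$. The block of job $k$ is $\{k\}$. Let $j<k$ have block $B$ and scale $e$. Then $B^+<k$ by (7). All jobs of $B$ lie in the same block of $\mathcal P_{e'}$ for every $e'\ge e$, so they all have scale $e$. Hence the assigned blocks form a partition $B_1,\dots,B_r$ of $\{1,\dots,k\}$.

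If $j<j'<k$, the $\mathcal P_e$-block of $j$ ends no later than that of $j'$. So the scales of the blocks satisfy $e_1\ge\dots\ge e_r=0$. Choose each $z_i$ so that the registers take the values in (5) at the start of $B_i$. This is possible because those values are multiples of $\eta_{e_i}$. The resulting sketch decodes to $\mathbf Y^k$.

To bound its size, we first show that
$$m(B_i^+,k]<4\eta_{e_i}/\theta. \tag{8}$$
This is trivial for $i=r$. For $i<r$, let $B'$ be the block of $\mathcal P_{e_i+1}$ containing $B_i$. Maximality of $e_i$ gives $m(B'^+,k]<2\eta_{e_i}/\theta$. Either $B'=B_i$ or $m(B')\le2\lambda\eta_{e_i}$. Inequality (8) follows.

Suppose that $J\in\mathcal T$ strictly contains $B_i$. Since $B_i\in\mathcal P_{e_i}$, we have $m(J)>\lambda\eta_{e_i}$. By (8),
$$m(J^+,k]\le m(B_i^+,k]<\frac{4\,m(J)}{\lambda\theta},$$
so $J$ is relevant to $k$. Thus $\nu\le K\ell$. Each block is a child of such a $J$, so $r\le2K\ell$.

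It remains to bound the $z_i$. Let $i\ge2$, and let $a$ be the first job of $B_{i-1}$. By (4)–(6), each register changes by at most $30\eta_{e_{i-1}}+3m[a,k]/\lambda$ at the start of $B_i$. Allowing for the rounding,
$$\eta_{e_i}|z_{i,s}|\le31\eta_{e_{i-1}}+3m[a,k]/\lambda. \tag{9}$$
For $i\ge3$ we have $m[a,k]=m(B_{i-2}^+,k]$. So (8) and (9) give
$$2+|z_{i,s}|\le\frac{45}{\lambda\theta}\,2^{e_{i-2}-e_i}.$$
The exponents telescope: $\sum_{i\ge3}(e_{i-2}-e_i)\le2e_1$.

By (3) and (7), $\eta_{e_1}\le M$, and hence $e_1\le L_0$. For $i\le2$ we obtain
$$2+|z_{i,s}|\le\frac{36M}{\lambda\eta_0}\le2^{L_0},$$
using (9) when $i=2$, and (4) with $V^1=0$ when $i=1$. Adding these bounds shows that the size is at most $L$. □

**7. Algorithms.** For each scenario $\mathbf q$ in the list, we build an acyclic directed graph.

- It has a source $(0,\emptyset)$ and a sink.
- It has a node $(k,\mathbf Y)$ for each $k\in\{1,\dots,n\}$ and each $\mathbf Y\in\mathbb R^k$ that is decoded from a sketch of size at most $L$ and satisfies $Y_k\ge Y_{k-1}$. Here $Y_0=0$.
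- For a node $(k,\mathbf Y)$, including the source, let $\bar{\mathbf Y}\in\mathbb R^n$ extend $\mathbf Y$ by $\lambda$-balancing steps for jobs $k+1,\dots,n$.
- There is an arc from $(k,\mathbf Y)$ to $(k',\mathbf Y')$ if $k<k'$ and $Y'_j\ge\bar Y_j$ for all $j<k'$. Its length is $g_{k'}(\mathbf Y')$.
- There is an arc of length $G(\bar{\mathbf Y})$ from each $(k,\mathbf Y)$ to the sink.

Arc lengths are expectations over the entire scenario list. The reference scenario is used only in decoding.

**Lemma 7.1 (Paths Give Schedules).** *For any $\mathbf q$, a source–sink path of length $\Lambda$ yields, in polynomial time, a schedule $\mathbf A$ with $(1-\lambda)F(\mathbf A)\le\Lambda$.*

*Proof.* Let the path visit $(k_i,\mathbf Y^{(i)})$ for $i=0,\dots,r$, where $k_0=0$, and put $k_{r+1}=n+1$. Construct $\mathbf A$ from left to right. Set $A_{k_i}=Y^{(i)}_{k_i}$ for $1\le i\le r$. Set every other date by the $\lambda$-balancing step applied to the dates of $\mathbf A$ already chosen.

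We claim that $A_j\le\bar Y^{(i)}_j$ for all $j<k_{i+1}$. For $i=0$ equality holds. Suppose that the claim holds for $i-1$. The arc condition gives
$$A_j\le Y^{(i)}_j\quad(j<k_i),\qquad A_{k_i}=Y^{(i)}_{k_i}. \tag{10}$$
Lemma 5.1(ii) extends the inequality to all $j<k_{i+1}$, which proves the claim.

By (10) and the condition on nodes, $A_{k_i}\ge A_{k_i-1}$. Balancing steps also preserve order, so $\mathbf A$ is a schedule.

By (10) and Lemma 4.2 with $t=0$, we have $g_{k_i}(\mathbf A)\le g_{k_i}(\mathbf Y^{(i)})$. The claim for $i=r$ gives $G(\mathbf A)\le G(\bar{\mathbf Y}^{(r)})$. By Lemma 5.1(i), the remaining terms $g_j(\mathbf A)$ sum to at most $\lambda F(\mathbf A)$. Hence $F(\mathbf A)\le\Lambda+\lambda F(\mathbf A)$. □

**Lemma 7.2 (A Short Path).** *For the reference scenario chosen in §6, some source–sink path has length at most $(1+\varepsilon/2)\,\mathrm{OPT}$.*

*Proof.* We use the nodes $(k,\mathbf Y^k)$ of the good jobs $k$, in order. They belong to the graph by Proposition 6.1, since Lemma 6.4 gives
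$$Y^k_k\ge A_k^*+\delta_k\ge Y^k_{k-1}.$$

Let $k$ be a good job or the source index 0. Let $k'$ be the next good job, or $n+1$ if there is none. We show by induction on $j$ that
$$\bar Y^k_j\le\hat A_j\qquad(k<j<k'). \tag{11}$$
By Lemma 6.4(ii)–(iii) and the induction hypothesis, $\bar Y_i^k\le A_i^*+\delta_{j-1}+18\eta_0$ for all $i<j$. Lemma 5.1(iii) then gives
$$\bar Y^k_j\le A_j^*+\delta_{j-1}+18\eta_0+m_j/\lambda\le A_j^*+\delta_j .$$
The last step uses $18\eta_0\le\gamma m_j$ and the fact that $j$ is bad. This proves (11). Together with Lemma 6.4(i), it shows that the arc to $(k',\mathbf Y^{k'})$ exists when $k'\le n$.

For a good job $k$, Lemma 6.4 and Lemma 4.2(i) with $t=\delta_k$ give $g_k(\mathbf Y^k)\le g_k(\mathbf A^*)$. For a bad job $k$, we have $g_k(\mathbf A^*)\ge-m_k$. So the arcs before the last have total length at most $\sum_kg_k(\mathbf A^*)+M_{\rm bad}$.

By Lemma 6.4 and (11), the extended vector of the last node is at most
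$$\mathbf A^*+\delta_n+18\eta_0\le\mathbf A^*+2\gamma M+M_{\rm bad}/\lambda .$$
Lemma 4.2(ii), Lemma 6.2 and (3) now bound the length of the path by
$$\mathrm{OPT}+4\kappa c\gamma M+\frac{3\kappa c}{\lambda}M_{\rm bad}\le\Big(1+12c\kappa^2\gamma+\frac{45c\kappa^2}{\lambda^2\theta K}\Big)\mathrm{OPT}\le\Big(1+\frac\varepsilon2\Big)\mathrm{OPT}.\qquad\square$$

**Theorem 7.1 (Approximation Scheme).** *Suppose that the rates are $\kappa$-bounded and the durations are given by a scenario list. For $0<\varepsilon\le1$, an integer schedule of cost at most $(1+\varepsilon)\,\mathrm{OPT}$ can be found deterministically in time*
$$n^{O(c^3\kappa^4\varepsilon^{-4}\log(2c\kappa/\varepsilon))}$$
*times a polynomial in the input size.*

*Proof.* Compute $\mathbf A^0$. If its cost is zero, round it by Theorem 4.1 and stop. Otherwise, for each scenario $\mathbf q$, find a shortest path in the graph and convert it to a schedule by Lemma 7.1. Keep the cheapest schedule and round it by Theorem 4.1. By Lemmas 7.1 and 7.2, its cost is at most
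$$\frac{1+\varepsilon/2}{1-\varepsilon/4}\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$
By Lemma 6.1, each graph has $n2^{O(L)}$ nodes. Each arc is tested, and its length computed, in time polynomial in $L$ and the input size. □

**8. Sampled durations.** A distribution with independent components usually has too many scenarios to list, and in practice only historical observations may be available. Sampling covers both cases. With $U=1$, put
$$\Gamma=2\sum_k\max\{u_k,o_k\}+3\kappa c .$$

**Theorem 8.1 (Sampling).** *Suppose that the rates are $\kappa$-bounded and $\mathbf p$ has any distribution on $\mathbb Z_+^n$ with finite means. Let $0<\varepsilon\le1$. Draw $O(n\kappa^2\Gamma^2\varepsilon^{-2}\log(\kappa\Gamma/\varepsilon))$ independent samples, with a sufficiently large absolute constant. Apply Theorem 7.1 to their empirical distribution with accuracy $\varepsilon/16$. With probability at least $3/4$, the resulting schedule $\tilde{\mathbf A}$ satisfies $F(\tilde{\mathbf A})\le(1+\varepsilon)\,\mathrm{OPT}$.*

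*Proof.* By Lemma 4.1, $V^k$ is 1-Lipschitz in $(A_1,\dots,A_{k-1})$ for the maximum norm. This has two consequences. First, $F(\cdot\mid\mathbf p)$ is $\Gamma$-Lipschitz. Second,
$$|A_k-A'_k|\le\max_{j<k}|A_j-A'_j|+|A_k-R_k(\mathbf A)|+|A'_k-R_k(\mathbf A')|,$$
where an empty maximum is zero. Induction on $k$ gives, in every scenario,
$$\|\mathbf A-\mathbf A'\|_\infty\le\kappa\big(F(\mathbf A\mid\mathbf p)+F(\mathbf A'\mid\mathbf p)\big). \tag{12}$$

Let $\tilde F$ be the empirical cost. If $\mathrm{OPT}=0$, then almost surely $\tilde F(\mathbf A^*)=\tilde F(\tilde{\mathbf A})=0$, and (12) gives $\tilde{\mathbf A}=\mathbf A^*$. So assume $\mathrm{OPT}>0$.

By Markov's inequality, $\tilde F(\mathbf A^*)\le8\,\mathrm{OPT}$ with probability at least $7/8$. In that event,
$$\tilde F(\tilde{\mathbf A})\le\tilde F(\mathbf A^*)+\tfrac\varepsilon2\mathrm{OPT}.$$
Averaging (12) over the samples then places $\tilde{\mathbf A}$ in the ball of radius $17\kappa\,\mathrm{OPT}$ about $\mathbf A^*$.

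On this ball, $|F(\mathbf A\mid\mathbf p)-F(\mathbf A^*\mid\mathbf p)|\le17\kappa\Gamma\,\mathrm{OPT}$. The ball has a net of mesh $\varepsilon\,\mathrm{OPT}/(8\Gamma)$ with $(O(\kappa\Gamma/\varepsilon))^n$ points. By Hoeffding's inequality and a union bound, with probability at least $7/8$, the differences $\tilde F(\mathbf A)-\tilde F(\mathbf A^*)$ and $F(\mathbf A)-F(\mathbf A^*)$ agree within $\varepsilon\,\mathrm{OPT}/4$ at all net points. By the Lipschitz bound, they then agree within $\varepsilon\,\mathrm{OPT}/2$ on the whole ball. When both events occur, $F(\tilde{\mathbf A})-F(\mathbf A^*)\le\varepsilon\,\mathrm{OPT}$. □

**9. Hardness.** We now examine the restrictions in Theorem 7.1. In all three constructions, $\Phi=0$, the durations are polynomially bounded, and unspecified durations are zero. We give the scenarios nonnegative weights; normalizing these to probabilities only rescales the objective. By Theorem 4.1, we may assume that an algorithm returns an integer schedule.

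**Theorem 9.1 (Two Processors).** *For scenario lists with $c=2$ and all $u_k=o_k=1$, the problem is NP-hard. It has no fully polynomial time approximation scheme unless P = NP.*

*Proof.* We reduce from unweighted maximum cut, which is NP-hard [8]. Name the vertices $3,\dots,n-1$. Put $H=n+1$ and $H'=(n+3)H$. The *box* is the set of schedules with $A_1=A_2=0$ and $A_l=l+z_l$, where $z_l\in\{0,1\}$ for $3\le l\le n$. We use three kinds of scenarios:

- $\mathbf a_t$ has $p_1=H'$ and $p_2=t$, for $3\le t\le H$;
- $\mathbf b_l$ has $p_1=H'$ and $p_l=H$, for $3\le l\le n$;
- $\mathbf e_{ij}$ has $p_i=H-i$ and $p_j=H-j$, for each edge $ij$ with $i<j$.

A box schedule costs at most $nH$ in each scenario.

If $A_n>H'-H$, then (1) shows that the idle time in each $\mathbf a_t$ and $\mathbf b_l$ is at least $A_n-H>nH+1$. If $A_n\le H'-H$, then job 1 blocks one processor throughout these scenarios. In that case, with $x_l=A_l-A_2$,
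$$F(\mathbf A\mid\mathbf a_t)=A_1+A_2+\sum_{l\ge3}(t-x_l)^++(x_n-t)^+,$$
$$F(\mathbf A\mid\mathbf a_H)\ge A_1+A_2+\sum_{l\ge3}(H-x_l),$$
$$F(\mathbf A\mid\mathbf b_l)\ge A_1+A_2+x_l+\sum_{j>l}(x_l+H-x_j).$$
Both inequalities are equalities on the box.

A nonnegative combination of these lower bounds can have any prescribed coefficients $f_3,\dots,f_n$ on $x_3,\dots,x_n$. Give $\mathbf a_H$ the weight $f_0=\max_l|f_l|$. Give the $\mathbf b_l$ the weights $y_l\ge0$ determined by
$$(n-l+1)y_l-\sum_{3\le j<l}y_j=f_l+f_0 .$$
Their partial sums are $\sum_{j=3}^ly_j=\sum_{j=3}^l(f_j+f_0)/(n-l+1)$, so the total weight is $O(nf_0)$. We call such a combination a *linear correction*.

Form a first family of scenarios by giving weight 1 to each $\mathbf a_t$. Its cost is a multiple of $A_1+A_2$ plus a sum of convex functions of the individual $x_l$. The function of $x_l$ is linear on $[l,l+1]$, and its slope increases by at least 1 at both endpoints. Add a linear correction that cancels the slope on each of these intervals. The first family now has constant cost on the box. Every other integer schedule costs at least 1 more, whether or not $A_n\le H'-H$.

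Form a second family by giving $\mathbf e_{ij}$ the weight $2/(n-j)$. On the box, the idle time in $\mathbf e_{ij}$ is $A_i+A_j$, and each job $l>j$ waits $H+\min\{z_i,z_j\}-A_l$. So the family costs $\sum_{ij}2\min\{z_i,z_j\}$ plus an affine function of $z$. After a linear correction, its cost on the box is a constant plus
$$\sum_{ij}\big(2\min\{z_i,z_j\}-z_i-z_j\big)=-\sum_{ij}|z_i-z_j| .$$

Let $\omega$ be the total weight of the second family. Multiply the weights of the first family by $\lceil\omega nH\rceil+1$, and take the union of the two families. The optimal integer schedules are exactly the box schedules that encode maximum cuts. Every other integer schedule costs at least 1 more. The weights have polynomial encoding length and the optimal cost is polynomially bounded. Both assertions follow. □

**Theorem 9.2 (Unrestricted Rates).** *For scenario lists with $c=2$ and arbitrary nonnegative rates, there is no polynomial time approximation scheme unless P = NP.*

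*Proof.* Minimum vertex cover has no such scheme unless P = NP [10]. Take a graph on $\{1,\dots,N\}$. Add jobs $a=N+1$, $b=N+2$ and $n=N+3$. Set $u_n=o_n=1$ and all other rates to zero, so that a scenario costs $|R_n-A_n|$. Use the following scenarios:

- two *anchor* scenarios of weight $N$, with $(p_a,p_b)=(2,2)$ and $(p_a,p_b)=(3,2)$;
- for each edge $vw$, a scenario of weight $N$ with $p_v=n-v$ and $p_w=n-w$;
- for each vertex $v$, a scenario of weight 1 with $p_v=n-v-1$ and $p_a=3$.

Given a cover $S$, set $A_v=v$ for $v\in S$ and $A_v=v+1$ for the other vertices. Set $A_a=A_b=N+1$ and $A_n=n$. Only the scenarios of the vertices in $S$ have positive cost, and the total is $|S|$.

Conversely, consider an integer schedule of cost less than $N$. All scenarios of weight $N$ cost zero. The anchors have $R_n=A_a+2$ and $R_n=\min\{A_a+3,A_b+2\}$, respectively. Hence $A_a=A_b=A_n-2$.

Let $S=\{v:A_v-v\le A_n-n\}$. If an edge had no endpoint in $S$, both its jobs would end after $A_n$ in its scenario, causing a positive cost. So $S$ is a cover. In the scenario of a vertex $v\in S$, all jobs before $n$ other than $a$ end by $A_n-1$, so the cost is at least 1. Thus $|S|$ is at most the cost of the schedule.

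If the schedule costs at least $N$, take all vertices as the cover. The reduction therefore preserves approximation ratios. □

**Theorem 9.3 (Many Processors).** *For scenario lists with $c$ part of the input and all $u_k=o_k=1$, there is no polynomial time constant-factor approximation unless P = NP.*

*Proof.* Minimum hitting set, equivalently set cover, has no constant-factor approximation unless P = NP [19]. Let $Q_1,\dots,Q_s$ be nonempty subsets of $\{1,\dots,N\}$, and let $\tau$ be the minimum size of a hitting set. Put $H=N+2$ and $c=sN^2H$. The jobs are, in order, $c$ *setup* jobs, $N$ *element* jobs and $c$ *probes*. Probes always have duration zero.

The *main* scenario has weight 1. Setup job $v\le N$ lasts $v+1$, the other setup jobs last $H$, and element job $v$ lasts $H-v-1$.

Each set $Q_i$ has a scenario of weight $1/(sNH)$. The first $N$ setup jobs last 0 and the others last $H+1$. Element job $v$ lasts $H-v$ if $v\in Q_i$, and $H+1$ otherwise.

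Given a hitting set $S$, schedule the setup jobs at 0 and the probes at $H$. Schedule element $v$ at date $v$ if $v\in S$, and at date $v+1$ otherwise. The main scenario costs $|S|$. In a set scenario, the first processor becomes free for the probes exactly at $H$. The only cost there is idle time before element jobs, which is at most $NH$. Hence the optimum is at most $\tau+1\le2\tau$.

Conversely, take an integer schedule, and let $S$ be the set of elements $v$ whose date is at most $v$. Apply Lemma 4.1 to compare it with the zero schedule in the main scenario. No processor is available for element $v$ before $v+1$, and none is available for a probe before $H$. So the waiting time in this scenario is at least $|S|$. Its total work is $cH$, so by (1) its idle time is at least the number of probes scheduled after $H$.

Suppose that $S$ misses some $Q_i$. In the scenario of $Q_i$, there are $c$ jobs before the probes that end at $H+1$ or later. Each probe scheduled by date $H$ then waits at least one unit. So every probe contributes at least $1/(sNH)$ in one of these two scenarios, and the total cost is at least $N$.

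Thus either $S$ or the whole ground set is a hitting set whose size is at most the cost. A $\rho$-approximation for scheduling would give a $2\rho$-approximation for hitting set. □

**10. Future work and conclusion.** Pooling processors destroys the convexity on which exact appointment scheduling relies, and makes the problem NP-hard even for two processors and unit rates. For a fixed number of processors and $\kappa$-bounded rates with fixed $\kappa$, it still admits an approximation scheme under arbitrary dependence among the durations. The proof uses monotonicity, invariance under translation, and the fact that the state in a single scenario has bounded dimension.

Several questions remain. Our hardness proofs use correlated durations, so independent durations may permit a scheme that is polynomial in $c$. Theorem 9.2 uses unequal idle rates, and we do not know whether the dependence on $\kappa$ is necessary when all idle rates are equal. It would also be useful to have a scheme whose exponent does not depend on $\varepsilon$, and to determine the best approximation ratio when $c$ is part of the input.

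**References**

[1] Begen, M. A., R. Levi, M. Queyranne. 2012. A sampling-based approach to appointment scheduling. *Oper. Res.* **60**(3) 675–681.

[2] Begen, M. A., M. Queyranne. 2011. Appointment scheduling with discrete random durations. *Math. Oper. Res.* **36**(2) 240–257.

[3] Cayirli, T., E. Veral. 2003. Outpatient scheduling in health care: A review of literature. *Production Oper. Management* **12**(4) 519–549.

[4] Charikar, M., C. Chekuri, M. Pál. 2005. Sampling bounds for stochastic optimization. *Proc. APPROX–RANDOM*, 257–269.

[5] Datar, M., A. Gionis, P. Indyk, R. Motwani. 2002. Maintaining stream statistics over sliding windows. *SIAM J. Comput.* **31**(6) 1794–1813.

[6] de Kemp, M. A., M. Mandjes, N. Olver. 2021. Performance of the smallest-variance-first rule in appointment sequencing. *Oper. Res.* **69**(6) 1909–1935.

[7] Denton, B., D. Gupta. 2003. A sequential bounding approach for optimal appointment scheduling. *IIE Trans.* **35**(11) 1003–1016.

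[8] Garey, M. R., D. S. Johnson, L. Stockmeyer. 1976. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* **1**(3) 237–267.

[9] Ge, D., G. Wan, Z. Wang, J. Zhang. 2014. A note on appointment scheduling with piecewise linear cost functions. *Math. Oper. Res.* **39**(4) 1244–1251.

[10] Håstad, J. 2001. Some optimal inapproximability results. *J. ACM* **48**(4) 798–859.

[11] Huang, J., A. Mandelbaum, P. Momčilović. 2022. Appointment-driven service systems with many servers. *Queueing Systems* **100**.

[12] Kemper, B., C. A. J. Klaassen, M. Mandjes. 2014. Optimized appointment scheduling. *Eur. J. Oper. Res.* **239**(1) 243–255.

[13] Kiefer, J., J. Wolfowitz. 1955. On the theory of queues with many servers. *Trans. Amer. Math. Soc.* **78**(1) 1–18.

[14] Kuiper, A., R. H. Lee. 2022. Appointment scheduling for multiple servers. *Management Sci.* **68**(10) 7422–7440.

[15] Levi, R., M. Pál, R. O. Roundy, D. B. Shmoys. 2007. Approximation algorithms for stochastic inventory control models. *Math. Oper. Res.* **32**(2) 284–302.

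[16] Lovász, L. 1983. Submodular functions and convexity. *Mathematical Programming: The State of the Art*. Springer, Berlin, 235–257.

[17] Mittal, S., A. S. Schulz, S. Stiller. 2014. Robust appointment scheduling. *Proc. APPROX–RANDOM*, LIPIcs **28** 356–370.

[18] Newey, W. K., J. L. Powell. 1987. Asymmetric least squares estimation and testing. *Econometrica* **55**(4) 819–847.

[19] Raz, R., S. Safra. 1997. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *Proc. 29th ACM Sympos. Theory Comput.*, 475–484.

[20] Schulz, A. S., R. Udwani. 2026. Robust appointment scheduling with heterogeneous costs. arXiv:2611.01478.

[21] Soltani, M., M. Samorani, B. Kolfal. 2019. Appointment scheduling with multiple providers and stochastic service times. *Eur. J. Oper. Res.* **277**(2) 667–683.

[22] Zacharias, C., M. Pinedo. 2017. Managing customer arrivals in service systems with multiple identical servers. *Manufacturing Service Oper. Management* **19**(4) 639–656.
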